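\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{hyp}[teo]{Assumption}
\newtheorem{obs}[teo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Volterra equations with state-dependent Brownian clocks:\\ a threshold for strong solvability at $H=1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study stochastic Volterra equations driven by independent Brownian motions, each running on its own clock. The rates of the clocks are bounded functions of the state, bounded away from zero, and the kernels may be singular like $t^{H-1/2}$. For $H>1/4$ and coefficients that are bounded with all their derivatives, we prove pathwise uniqueness and strong existence, for any number of clocks. For every $0<H<1/4$ we give an equation with two clocks and equally regular coefficients that has no strong solution. With one common clock, bounded Lipschitz coefficients give a unique strong solution for every $H>0$. The case of several clocks with $H=1/4$ is left open.
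\end{abstract}

\section{Introduction}

We consider dynamics with memory in which the state sets the speed of its own noise. The $\R^d$-valued process $X$ and the clocks $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ solve together
\begin{align}
X(t)&=x_0(t)+\int_0^tK_0(t-s)\,b(X(s))\,ds+\sum_{i=1}^m\int_0^tK_i(t-s)\,dB_i(\Lambda_i(s)),\label{X}\\
\Lambda_i(t)&=\int_0^t\lambda_i(X(s))\,ds,\qquad t\ge0,\label{clock}
\end{align}
where $B_1,\dots,B_m$ are independent Brownian motions. The kernels may be singular at the origin. The model case is the fractional kernel $t^{H-1/2}$ with $0<H<1/2$.

Volterra dynamics driven by time-changed L\'evy noises are the basis of the stochastic games of Di Nunno and Giordano \cite{DG}. There the rates are given in advance, and the analysis rests on conditioning on the clocks. This leaves out any feedback from the state or from the players to the rates. Dependence between noise and clock, in the form of the leverage effect, is however one of the reasons for using time change in volatility modelling, see \cite{CW}. Once feedback is allowed, a question comes before any optimization: \emph{do the Brownian motions determine the clocks?}

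There is no difficulty at the level of laws. Replacing $dB_i(\Lambda_i)$ by $\sqrt{\lambda_i(X)}\,dW_i$ gives an It\^o--Volterra equation, which is well posed for Lipschitz coefficients. But $W$ is constructed from the solution, so this does not answer the question. For a given $B$, \eqref{clock} is a differential equation with memory whose right-hand side is far from Lipschitz in $\Lambda$.

We show that the answer depends on the roughness of the kernels and on the number of clocks. Suppose that $b$ and $\lambda$ are bounded, that the rates are bounded away from zero, that $x_0$ is $C^1$, and that the kernels and their first two derivatives obey the bounds satisfied by $t^{H-1/2}$. We prove the following.
\begin{enumerate}
\item[(a)] If $H>1/4$ and $b,\lambda$ have bounded derivatives of all orders, then pathwise uniqueness holds and the solution is a non-anticipating function of $B$, for all $d$ and $m$ (Theorem \ref{main}).
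\item[(b)] For every $0<H<1/4$ there is an equation with two clocks and coefficients as in (a) that has weak solutions but no strong one (Theorem \ref{counter}).
\item[(c)] If all the rates coincide and $b,\lambda$ are Lipschitz, there is a unique strong solution for every $H>0$ (Theorem \ref{oneclock}).
\end{enumerate}
In cases (a) and (c) the Euler scheme driven by a fixed $B$ converges in probability. In case (b) no subsequence does. We do not treat noises with jumps, vanishing rates, or several clocks with $H=1/4$.

For constant kernels, \eqref{X}--\eqref{clock} is the multiple time-change equation of Kurtz \cite{K80}, see also \cite[Chapter 6]{EK}. Already in that case, \cite[Example 3.8]{K14} records that no general pathwise uniqueness result was known for $m\ge2$. Affine equations without memory are solved pathwise in \cite{CPU,GT}, using their special structure. A single Volterra clock is studied in \cite{AAS}, where weak solutions are constructed. For differential equations driven by random H\"older fields with a finite range decomposition, \cite{CHR} identifies a uniqueness threshold at the H\"older exponent $1/2$. Our equation is not of that type: it has memory, and each $B_i$ enters through one clock only.

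The value $1/4$ has a simple origin. If $X_1,X_2$ are independent fractional processes with $H<1/4$, a shift $e$ of one clock changes $\int X_1(t)X_2(t+e)\,dt$ by an amount of order $|e|^{2H+1/2}$, which is much larger than $|e|$. The same computation is behind the divergence of the L\'evy area of fractional Brownian motion \cite{CQ}. In (b) we feed this amplified error back into the clock, on intervals accumulating at time zero. This arrangement goes back to Tsirelson \cite{T}, and the examples of \cite{CHR} also use one scale per time interval.

The main difficulty in (a) is that, of two solutions, each can be ahead of the other on some clock. Each then knows a part of the other's future noise, and It\^o calculus cannot be applied to their difference. We compare instead the conditional expectations of their future clock increments, given all the noise that either solution has used. We expand these expectations to second order. The first coefficient is the non-anticipating derivative of \cite{DN}, the tool used in \cite{DG}. The second is symmetric, so the order in which the Brownian increments are read drops out.

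Several ingredients are borrowed. Replacing an additive functional by its conditional expectation is in the spirit of Zvonkin \cite{Zv}, and the local expansions resemble controlled paths \cite{Gu}. The use of the forward curve as a state variable follows \cite{VZ}, and derivatives in singular directions appear there and in \cite{GP}. We prove the estimates on these derivatives that we need.

The paper is organized as follows. Section 2 presents the framework and proves weak existence. Section 3 proves (a) and applies it to players who act on the clocks. Section 4 contains the example (b), and Section 5 treats a common clock.

\section{State-dependent time change and the framework}

We write $K=(K_1,\dots,K_m)$ for the $d\times m$ matrix of noise kernels. Dots denote derivatives, $N_{s,t}:=N(t)-N(s)$, $[N]_\alpha$ is the $\alpha$-H\"older seminorm, and $\|\cdot\|_p$ is the norm of $L^p(P)$. The following is in force throughout.

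\begin{hyp}\label{H}
The curve $x_0:[0,\infty)\to\R^d$ is $C^1$. The functions $b:\R^d\to\R^d$ and $\lambda:\R^d\to\R^m$ are bounded and Lipschitz, and $\lambda_i\ge\lambda_*>0$. The kernels $K_0:(0,\infty)\to\R^{d\times d}$ and $K_i:(0,\infty)\to\R^d$, $i\ge1$, are $C^2$, and for some $H\in(0,1/2)$,
\begin{equation}\label{kernel}
|K_i(u)|+u|\dot K_i(u)|+u^2|\ddot K_i(u)|\le Cu^{H-1/2},\qquad 0<u\le1,\quad 0\le i\le m.
\end{equation}
\end{hyp}

Constant and exponential kernels, and fractional kernels with index at least $1/2$, satisfy \eqref{kernel} for every $H<1/2$.

Fix $\alpha\in(1/2-H,1/2)$ and put $\gamma:=H+\alpha-1/2\in(0,H)$. For an $\alpha$-H\"older path $N$ with $N(0)=0$ and for $u\ge0$, we define, by integration by parts,
\begin{equation}\label{parts}
\int_0^tK(t+u-s)\,dN(s):=K(t+u)N(t)-\int_0^t\dot K(t+u-s)N_{s,t}\,ds .
\end{equation}
Equation \eqref{X} is understood in this sense, with $N_i:=B_i(\Lambda_i)$. We also put $A(t):=\int_0^tb(X(s))\,ds$. The \emph{forward curve} at time $t$ is
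\begin{equation}\label{forward}
y_t(u):=x_0(t+u)+\int_0^tK_0(t+u-s)\,dA(s)+\int_0^tK(t+u-s)\,dN(s),\qquad u\ge0 .
\end{equation}
It is continuous in $u$, and \eqref{X} reads $X(t)=y_t(0)$.

\begin{lema}\label{curves}
Let $A$ be any path with Lipschitz constant at most $\|b\|_\infty$, let $N$ be $\alpha$-H\"older on $[0,T]$ with $N(0)=0$, and put $\Xi:=1+[N]_\alpha$. For $0\le s\le t\le T$ with $t-s\le1$, and $0<u\le1$,
\begin{align}
|\partial_uy_t(u)|&\le C\,\Xi\,u^{\gamma-1},\label{c1}\\
|y_t(u)-y_s(u)-K(u)N_{s,t}|&\le C\,\Xi\,(t-s)\,u^{\gamma-1},\label{c2}\\
|y_t(0)-y_s(0)|&\le C\,\Xi\,(t-s)^\gamma.\label{c3}
\end{align}
\end{lema}

\begin{proof}
The $u$-derivatives of the two terms in \eqref{parts} are bounded by $C\Xi(t+u)^{H-3/2}t^\alpha$ and by $C\Xi\int_0^\infty(r+u)^{H-5/2}r^\alpha dr$. The other terms of \eqref{forward} contribute at most $Cu^{H-1/2}$. This gives \eqref{c1}, also for $u\le2$. With $\ell=t-s$, the quantity in \eqref{c2} equals
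\[
y_s(u+\ell)-y_s(u)+\int_s^tK_0(t+u-r)\,dA(r)+\int_s^t\dot K(t+u-r)N_{s,r}\,dr .
\]
The difference is bounded by \eqref{c1}, and the first integral by $C\ell u^{H-1/2}$. The second integral is at most $C\Xi\ell^\alpha u^{H-1/2}\min(1,\ell/u)\le C\Xi\ell u^{\gamma-1}$. For \eqref{c3}, take $u=\ell$ in \eqref{c2} and integrate \eqref{c1} over $(0,\ell)$.
\end{proof}

Since there are $m$ clocks, information is indexed by $a\in[0,\infty)^m$, ordered coordinatewise. We write $B(a):=(B_i(a_i))_i$. The next definition is the usual one, see \cite{EK,K14}.

\begin{defin}
A \emph{basis} is a probability space with independent Brownian motions $B_1,\dots,B_m$ and a complete, right-continuous, increasing family $(\F_a)$, such that $B(a)$ is $\F_a$-measurable and $(B_i(a_i+\cdot)-B_i(a_i))_i$ is independent of $\F_a$. The smallest such family is denoted $(\mathcal B_a)$. A random point $\tau$ is a \emph{stopping point} if $\{\tau\le a\}\in\F_a$ for all $a$. Then $\F_\tau$ consists of the events $G$ with $G\cap\{\tau\le a\}\in\F_a$ for all $a$.

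A \emph{solution} is a continuous process $X$ satisfying \eqref{X}--\eqref{clock}, such that each $\Lambda(t)$ is a stopping point and $X(t)$ is $\F_{\Lambda(t)}$-measurable. It is \emph{strong} if this holds for $(\mathcal B_a)$. \emph{Pathwise uniqueness} means that any two solutions on the same basis coincide.
\end{defin}

If $\sigma,\tau$ are stopping points, it follows from the definitions that $\sigma\vee\tau$ is one too, and that
\begin{equation}\label{trace}
G\in\F_\sigma\quad\Longrightarrow\quad G\cap\{\sigma\le\tau\}\in\F_\tau .
\end{equation}
The optional sampling theorem \cite{K80b}, \cite[Section 2.8]{EK} gives $\E[Y(\tau)|\F_\sigma]=Y(\sigma)$ for bounded stopping points $\sigma\le\tau$ and for each of the martingales
\begin{equation}\label{poly}
Y(a)=B_i(a_i),\qquad Y(a)=B_i(a_i)B_j(a_j)-\delta_{ij}a_i .
\end{equation}
Hence, for a solution, $N$ is a continuous $(\F_{\Lambda(t)})$-martingale with $\langle N_i,N_j\rangle=\delta_{ij}\Lambda_i$. The variable $\Xi$ has moments of all orders, and \eqref{parts} agrees with the It\^o integral. By L\'evy's theorem, the processes $W_i:=\int\lambda_i(X)^{-1/2}dN_i$ form a Brownian motion in this filtration. Thus $X$ solves, with $y=x_0$,
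\begin{equation}\label{ito}
X^y(t)=y(t)+\int_0^tK_0(t-s)b(X^y(s))\,ds+\sum_{i=1}^m\int_0^tK_i(t-s)\sqrt{\lambda_i(X^y(s))}\,dW_i(s).
\end{equation}
This equation has bounded Lipschitz coefficients. For every continuous $y$ it has a unique continuous solution, which is adapted to $W$, see e.g.\ \cite{Zh}. In particular, the law of $X$ is unique. Restarting \eqref{ito} at time $t$ gives the \emph{flow property}: conditionally on the past at time $t$, the process $X(t+\cdot)$ has the law of $X^y$ with $y=y_t$.

The next lemma compares the noises read by two solutions. Their difference becomes much smaller when it is integrated in time.

\begin{lema}\label{two}
Let $p\ge2$, $\varepsilon>0$, and let $G$ be any event.
\begin{enumerate}
\item[(i)] If $\sigma,\tau$ are bounded stopping points and $|\sigma-\tau|\le\varepsilon$ on $G$, then $\|\one_G(B(\sigma)-B(\tau))\|_p\le C_p\sqrt\varepsilon$.
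\item[(ii)] If $X,\tilde X$ are solutions on one basis and $\sup_{[0,t]}|\tilde\Lambda-\Lambda|\le\varepsilon$ on $G$, then for $s\le t$,
\[
\Big\|\one_G\int_s^t(\tilde N-N)(v)\,dv\Big\|_p\le C_p\,\varepsilon\sqrt{t-s}.
\]
\end{enumerate}
\end{lema}

\begin{proof}
The process $B_i$ is a Brownian motion for the filtration $\F^i_r:=\bigvee_{a:\,a_i=r}\F_a$, and the $i$-th coordinate of a stopping point is a stopping time for it. Suppose that $\phi$ is predictable for this filtration and $\int\phi^2dr\le q$ on $G$. Stopping when $\int\phi^2dr$ exceeds $q$ and using the Burkholder--Davis--Gundy (BDG) inequality, we get $\|\one_G\int\phi\,dB_i\|_p\le C_p\sqrt q$. This proves (i).

In (ii), the $i$-th coordinate of the integral is $\int\phi\,dB_i$ with
\[
\phi(r)=\int_s^t\big(\one_{\{r\le\tilde\Lambda_i(v)\}}-\one_{\{r\le\Lambda_i(v)\}}\big)dv .
\]
On $G$ the integrand vanishes unless $|\Lambda_i(v)-r|\le\varepsilon$, so $|\phi|\le2\varepsilon/\lambda_*$. Also $\int|\phi|\,dr\le\varepsilon(t-s)$ on $G$. Hence $\int\phi^2dr\le2\varepsilon^2(t-s)/\lambda_*$ there.
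\end{proof}

The \emph{Euler approximation} $(X^n,\Lambda^n)$ is defined by \eqref{X}--\eqref{clock} with $X^n(\lfloor ns\rfloor/n)$ in place of $X(s)$ inside $b$ and $\lambda$. The following argument is that of Gy\"ongy and Krylov \cite{GK}; compare \cite[Lemma 3.2]{K14}.

\begin{prop}\label{euler}
A solution exists on some basis. Any locally uniform limit in probability of a subsequence of $(X^n)$ is a strong solution. If pathwise uniqueness holds, then $(X^n)$ converges in this sense, and every solution equals its limit.
\end{prop}

\begin{proof}
Let $(X,\Lambda)^a$ be the pair stopped at $\sup\{t:\Lambda(t)\le a\}$. This operation is continuous on pairs whose clocks have rates at least $\lambda_*$. By construction, $(X^n,\Lambda^n)^a$ is $\mathcal B_a$-measurable.

The local $\alpha$-H\"older seminorms of $N^n=B(\Lambda^n)$ are bounded in terms of those of $B$, uniformly in $n$. By \eqref{c3}, the laws of $(B,X^n,\Lambda^n,X^k,\Lambda^k)$ are tight. Let $(B,X,\Lambda,\tilde X,\tilde\Lambda)$ be a limit in law as $n,k\to\infty$ along subsequences. Both pairs satisfy \eqref{X}--\eqref{clock}. Indeed, the part of the integral in \eqref{parts} over $t-s<\eta$ is at most $C[N^n]_\alpha\eta^\gamma$, and all other terms pass to uniform limits.

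The increments of $B$ after $a$ are independent of the triple formed by $B$ up to $a$, $(X,\Lambda)^a$ and $(\tilde X,\tilde\Lambda)^a$, since independence passes to limits in law. After augmentation, these triples generate a basis on which $X$ and $\tilde X$ are solutions. This proves existence.

For a limit in probability, $(X,\Lambda)^a$ remains $\mathcal B_a$-measurable, so the solution is strong. Under pathwise uniqueness, $X=\tilde X$ in every limit above, so $(X^n)$ is Cauchy in probability. Its limit is a solution on every basis carrying $B$, and therefore equals any other solution there.
\end{proof}

\section{Pathwise uniqueness for time-changed Volterra equations}

In this section $H>1/4$ and $b,\lambda\in C_b^\infty$, that is, they are bounded with all their derivatives. We choose $\alpha$ so close to $1/2$ that $\gamma>1/4$. Note that the kernels belong to $L^4(0,1)$.

\subsection{Expected clock increments}

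Put $f:=(\lambda,b)$, so that $\int_0^tf(X)\,ds=(\Lambda(t),A(t))$. Let $\mathcal C:=C([0,1];\R^d)$. For a continuous weight $w:[0,1]\to\R$ with $w(1)=0$, define
\[
U_w(y):=\E\Big[\int_0^1w(u)f(X^y(u))\,du\Big],\qquad y\in\mathcal C,
\]
where $X^y$ solves \eqref{ito}. We need two estimates for the derivatives of $U_w$.

\begin{lema}\label{first}
The map $U_w$ is infinitely differentiable on $\mathcal C$. With $q_1=q_2=4$ and $q_j=\infty$ for $j\ge3$,
\begin{equation}\label{L4}
|D^kU_w(y)[h_1,\dots,h_k]|\le C_k\|w\|_{L^2}\prod_{j=1}^k\|h_j\|_{L^{q_j}},\qquad k\ge0,
\end{equation}
where $C_k$ does not depend on $y$ or $w$.
\end{lema}

\begin{proof}
Write \eqref{ito} as $X^y=y+\mathcal V(\Sigma(X^y))$, where $\Sigma=(b,\sqrt{\lambda_1},\dots,\sqrt{\lambda_m})\in C_b^\infty$ and $\mathcal V$ is linear. The BDG and Minkowski inequalities give, for $p\ge2$,
\begin{equation}\label{V}
\|\mathcal V\xi(t)\|_p^2\le C_p\int_0^t(t-s)^{2H-1}\|\xi(s)\|_p^2\,ds .
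\end{equation}
The kernel $C_pt^{2H-1}$ has an integrable resolvent on $[0,1]$, so Gronwall's lemma applies. Applied to difference quotients, as for It\^o equations, it shows that $y\mapsto X^y(t)$ is smooth in every $L^p(P)$, uniformly in $t$, and that the derivatives solve the differentiated equations. Thus, if $X_I$ is the derivative in the directions $h_j$, $j\in I$, then
\begin{align*}
X_{\{j\}}&=h_j+\mathcal V\big(\nabla\Sigma(X^y)X_{\{j\}}\big),\\
X_I&=\mathcal V\Big(\nabla\Sigma(X^y)X_I+\sum_\pi\nabla^{|\pi|}\Sigma(X^y)[X_J:J\in\pi]\Big),\qquad |I|\ge2,
\end{align*}
where $\pi$ runs over the partitions of $I$ into at least two blocks.

Let $|\xi|_{q,p}$ be the $L^q(0,1)$-norm of $t\mapsto\|\xi(t)\|_p$. By \eqref{V}, Gronwall's lemma and Young's convolution inequality in $L^{q/2}$, a solution of $\xi=\phi+\mathcal V(\nabla\Sigma(X^y)\xi+\psi)$ satisfies
\[
|\xi|_{q,p}\le C\big(|\phi|_{q,p}+|\psi|_{q,p}\big),\qquad 2\le q\le\infty .
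\]
Put $1/q_I:=\sum_{j\in I}1/q_j\le1/2$. Induction on $|I|$, with H\"older's inequality in $\omega$ and in $t$, gives $|X_I|_{q_I,p}\le C\prod_{j\in I}\|h_j\|_{L^{q_j}}$ for all $p$. The $k$-th derivative of $f(X^y)$ is again a sum over partitions, so its $|\cdot|_{2,2}$-norm is bounded by $C\prod_j\|h_j\|_{L^{q_j}}$. The Cauchy--Schwarz inequality gives \eqref{L4}.
\end{proof}

By \eqref{L4} and density, two of the directions may be taken in $L^4$. We can therefore define
\[
Z^i_w(y):=DU_w(y)[K_i],\qquad \Gamma^{ij}_w(y):=D^2U_w(y)[K_i,K_j]=\Gamma^{ji}_w(y),\qquad 1\le i,j\le m .
\]
These are smooth functions of $y\in\mathcal C$ with bounded derivatives. We view $Z_w$ as a linear map and $\Gamma_w$ as a bilinear map on $\R^m$.

Estimate \eqref{L4} is not sufficient for our purpose, because the envelope $u^{\gamma-1}$ in \eqref{c2} is not even square integrable. The second estimate requires only integrability. Put $h^*(v):=\sup_{v\le u\le1}|h(u)|$.

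\begin{lema}\label{second}
For $k\ge1$,
\begin{equation}\label{L1}
|D^kU_w(y)[h_1,\dots,h_k]|\le C_k\|w\|_\infty\int_0^1\prod_{j=1}^kh_j^*(v)\,dv .
\end{equation}
Here the directions are in $\mathcal C$, except that $h_1$ and $h_2$ may be continuous on $(0,1]$ only and bounded by a multiple of $u^{H-1/2}$.
\end{lema}

\begin{proof}
Replacing $h_j(u)$ by $h_j(u\vee\eta)$ and letting $\eta\downarrow0$, we may assume by \eqref{L4} that all directions are in $\mathcal C$. Extend functions on $[0,1]$ by their value at $1$, and let $\theta_vh:=h(v+\cdot)$. For $x\in\R^d$ put
\[
\mathcal L^xU(y):=DU(y)[K_0b(x)]+\frac12\sum_{i=1}^m\lambda_i(x)D^2U(y)[K_i,K_i].
\]
Fix $y\in\mathcal C$, let $X=X^y$, and let $y_v$ be its forward curves. We claim that, for $h\in\mathcal C$,
\begin{equation}\label{duhamel}
U_w(y+h)=\int_0^1\E\Big[w(v)f\big(X(v)+h(v)\big)+\big(\mathcal L^{X(v)+h(v)}-\mathcal L^{X(v)}\big)U_{\theta_vw}(y_v+\theta_vh)\Big]dv .
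\end{equation}
The process $X$ does not depend on $h$. By Lemma \ref{first}, the integrand at $v$ is a smooth function of $\theta_vh\in\mathcal C$, with derivatives bounded by $C_k\|w\|_\infty$. Since $\|\theta_vh\|_\infty=h^*(v)$, differentiating \eqref{duhamel} at $h=0$ gives \eqref{L1}.

To prove the claim, let $g(v):=\E[U_{\theta_vw}(y_v+\theta_vh)]$. Then $g(0)=U_w(y+h)$ and $g(1)=0$. Fix $v<v+\ell\le1$. Let $\hat X$ solve \eqref{ito} from time $v$ on, with initial curve $y_v+\theta_vh$, so that $\hat X(v)=X(v)+h(v)$. Write $U=U_{\theta_{v+\ell}w}$, $z=\theta_\ell(y_v+\theta_vh)$ and $K_i^s=K_i(v+\ell-s+\cdot)$. Define the random curve
\[
\xi:=\int_v^{v+\ell}K_0^sb(X(s))\,ds+\sum_{i=1}^m\int_v^{v+\ell}K_i^s\sqrt{\lambda_i(X(s))}\,dW_i(s),
\]
and define $\hat\xi$ in the same way from $\hat X$. The flow property gives
\begin{equation}\label{step}
g(v)-g(v+\ell)=\E\Big[\int_v^{v+\ell}w(s)f(\hat X(s))\,ds+U(z+\hat\xi)-U(z+\xi)\Big].
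\end{equation}
In every $L^p(P)$, $\|\xi\|_{L^4}$ is of order $\ell^{1/2}$ by the BDG and Minkowski inequalities, and $\|\xi\|_\infty$ is of order $\ell^\gamma$ by \eqref{parts}. So, by \eqref{L4}, the second order Taylor expansion of $U$ at $z$ has an error of order $\ell^{1+\gamma}$. As $z$ is known at time $v$, It\^o's isometry yields
\begin{multline*}
\E[U(z+\xi)-U(z)]\\
=\int_v^{v+\ell}\E\Big[DU(z)[K_0^sb(X(s))]+\frac12\sum_{i=1}^m\lambda_i(X(s))D^2U(z)[K_i^s,K_i^s]\Big]ds+O(\ell^{1+\gamma}).
\end{multline*}
To justify the isometry for a bilinear form on $L^4$, approximate the continuous maps $s\mapsto K_i^s\in L^4$ by step functions. The same expansion holds for $\hat\xi$ and $\hat X$. Hence $g$ is Lipschitz by \eqref{step}.

As $\ell\downarrow0$, we have $K_i^s\to K_i$ in $L^4$, while $z\to y_v+\theta_vh$ and $\theta_{v+\ell}w\to\theta_vw$ uniformly. By dominated convergence, the right derivative of $-g$ at $v$ is the integrand in \eqref{duhamel}. This proves the claim.
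\end{proof}

\subsection{Second order expansions}

We first apply Lemma \ref{second} to deterministic curves.

\begin{lema}\label{taylor}
Let $\|w\|_\infty\le1$, $R\ge1$ and $0<\ell\le1$. Let $y,\tilde y\in\mathcal C$ be $C^1$ on $(0,1]$, with derivatives bounded by $Ru^{\gamma-1}$. Suppose that
\[
\tilde y-y=K\nu+\rho,\qquad \nu\in\R^m,\quad|\nu|\le R\sqrt\ell,\quad|\rho(u)|\le R\,\ell\,u^{\gamma-1}.
\]
Then, omitting the index $w$,
\begin{align}
|\Gamma(\tilde y)-\Gamma(y)|&\le CR\,\ell^{1/2},\label{t1}\\
|Z(\tilde y)-Z(y)-\Gamma(y)[\nu,\cdot]|&\le CR^2\ell,\label{t2}\\
\big|U(\tilde y)-U(y)-Z(y)\nu-\tfrac12\Gamma(y)[\nu,\nu]-DU(y)[\rho]\big|&\le CR^3\ell^{3/2}.\label{t3}
\end{align}
Moreover, $|DU(y)[\rho]|\le CR\ell$.
\end{lema}

\begin{proof}
Let $h=\tilde y-y$. Then $|h(u)|\le CR\sqrt\ell\,u^{\gamma-1/2}$. For $u\ge\ell$ this follows from the decomposition. For $u<\ell$ it follows from $|h(u)|\le|h(\ell)|+CR\ell^\gamma\le CR\ell^\gamma$. Also $|K(u)|\le Cu^{\gamma-1/2}$, and $\rho=h-K\nu$ is an admissible direction in Lemma \ref{second}. Since $\gamma>1/4$,
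\[
\int_0^1u^{3(\gamma-1/2)}du<\infty\qquad\text{and}\qquad\int_0^1u^{\gamma-1/2}\,u^{\gamma-1}du<\infty .
\]
By \eqref{L1} and the first integral, $D^3U[K,K,h]$, $D^3U[K,h,h]$ and $D^3U[h,h,h]$ are bounded, at every base point, by the right-hand sides of \eqref{t1}, \eqref{t2} and \eqref{t3}, respectively. By \eqref{L1} and the second integral,
\begin{align*}
|D^2U[K,h]-D^2U[K,K\nu]|&=|D^2U[K,\rho]|\le CR\ell,\\
|D^2U[h,h]-D^2U[K\nu,K\nu]|&=|D^2U[\rho,h+K\nu]|\le CR^2\ell^{3/2}.
\end{align*}
Taylor's formula in the direction $h$ now gives \eqref{t1}--\eqref{t3}. The last assertion is \eqref{L1} with $k=1$.
\end{proof}

Fix $T>0$, $t_0\in[0,T]$ and $\delta_0\in(0,1/2]$. Let $\chi$ equal $1$ on $[t_0,t_0+\delta_0]$, vanish after $t_0+2\delta_0$, and be linear in between. For $t\ge t_0$, the weight $\chi_t:=\chi(t+\cdot)$ satisfies $\|\chi_t\|_{L^2}\le\sqrt{2\delta_0}$. Given a solution $X$, put
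\[
F:=\int_{t_0}^\infty\chi(s)f(X(s))\,ds,\qquad Z_t:=Z_{\chi_t}(y_t),\qquad\Gamma_t:=\Gamma_{\chi_t}(y_t).
\]
By the flow property,
\begin{equation}\label{M}
M_t:=\E[F|\F_{\Lambda(t)}]=\int_{t_0}^t\chi(s)f(X(s))\,ds+U_{\chi_t}(y_t),\qquad t\ge t_0 .
\end{equation}
From now on, $O(\ell^\kappa)$ denotes a random variable whose $L^p(P)$-norm is at most $C_p\ell^\kappa$ for every finite $p$. The constants depend only on $p$, $T$, $\delta_0$, $\alpha$ and the coefficients. A relation holds \emph{on} an event if it holds after multiplication by its indicator.

\begin{lema}\label{expansion}
For $a\in[0,\infty)^m$ let
\[
\Pi_s(a):=M_s+Z_s\big(B(a)-N(s)\big)+\frac12\Gamma_s\big[B(a)-N(s),B(a)-N(s)\big]-\frac12\sum_{i=1}^m\Gamma_s^{ii}\big(a_i-\Lambda_i(s)\big).
\]
If $t_0\le s\le t\le T+2$ and $t-s\le1$, then $M_t=\Pi_s(\Lambda(t))+O((t-s)^{3/2})$.
\end{lema}

\begin{proof}
Let $\ell=t-s>0$. By Lemma \ref{curves}, Lemma \ref{taylor} applies to $y_s$ and $y_t$ with $\nu=N_{s,t}$ and $R=C(\Xi+|\nu|/\sqrt\ell)=O(1)$. Since $U_w$ is linear in $w$, replacing $\chi_s$ by $\chi_t$ changes $U$, $Z$ and $\Gamma$ by $O(\ell)$. Therefore
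\[
M_t-M_s=Z_sN_{s,t}+O(\ell),\qquad Z_t=Z_s+\Gamma_s[N_{s,t},\cdot]+O(\ell).
\]
It follows that the martingale $M-\int Z\,dN$ has increments $O(\ell)$. By orthogonality of its increments it is constant. In other words, $Z$ is the non-anticipating derivative of $F$ with respect to $N$. The expansion of $Z$ and the BDG inequality give
\[
M_t-M_s=Z_sN_{s,t}+\int_s^t\Gamma_s[N_{s,r},dN(r)]+O(\ell^{3/2}).
\]
As $\Gamma_s$ is symmetric, It\^o's product rule shows that the last integral equals
\[
\frac12\Gamma_s[N_{s,t},N_{s,t}]-\frac12\sum_i\Gamma_s^{ii}\big(\Lambda_i(t)-\Lambda_i(s)\big).\qedhere
\]
\end{proof}

\subsection{A uniqueness theorem}

\begin{teo}\label{main}
Let Assumption \ref{H} hold with $H>1/4$, and let $b,\lambda\in C_b^\infty$. Then pathwise uniqueness holds for \eqref{X}--\eqref{clock}. On every basis there is exactly one solution. It is strong, and it is the locally uniform limit in probability of the Euler approximations.
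\end{teo}

\begin{proof}
By Proposition \ref{euler} it is enough to prove pathwise uniqueness. Let $X,\tilde X$ be solutions on one basis, and mark with a tilde all objects attached to $\tilde X$. Put
\[
e:=(\tilde\Lambda-\Lambda,\ \tilde A-A).
\]
If $e\equiv0$, then $\tilde N=N$ and $\tilde A=A$, so $\tilde X=X$. Let $G_0:=\{e=0\text{ on }[0,t_0]\}$. We shall choose $\delta_0$ and prove that, for all $t_0\le T$ and $\delta\le\delta_0$,
\begin{equation}\label{goal}
P\big(G_0\cap\{e\not\equiv0\text{ on }[t_0,t_0+\delta]\}\big)\le C\delta^2 .
\end{equation}
Summing over $t_0=0,\delta,2\delta,\dots$ and letting $\delta\to0$ then gives $e=0$ on $[0,T]$.

For a large integer $n$, set
\[
\ell:=\delta/n,\qquad\varepsilon:=8\|f\|_\infty\ell,\qquad t_k:=t_0+k\ell,\qquad\tau_k:=\Lambda(t_k)\vee\tilde\Lambda(t_k),
\]
and let $G_k:=G_0\cap\{|e|\le\varepsilon\text{ on }[t_0,t_k]\}$ for $0\le k\le n$. The $\tau_k$ are increasing bounded stopping points, the events $G_k$ decrease, and $G_k\in\F_{\tau_k}$. No constant below depends on $t_0$, $\delta$, $n$ or $k$.

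\medskip\noindent\emph{Step 1: the two forward curves.} Put $I(t):=\int_{t_0}^t(\tilde N-N)(v)\,dv$ and
\[
\zeta:=\inf\{t\ge t_0:|e(t)|>\varepsilon\}\wedge(t_0+\delta).
\]
Let $\varepsilon J$ be the $\alpha$-H\"older seminorm of $I$ over $[t_0,\zeta]$ on $G_0$, and let $J=0$ off $G_0$. The Garsia--Rodemich--Rumsey inequality \cite{GRR} states that $[I]_\alpha^p\le C_{\alpha,p}\iint|I_{s,t}|^p|t-s|^{-\alpha p-2}ds\,dt$ on any interval. We apply it on $[t_0,\zeta]$ and use Lemma \ref{two}(ii) with $G=G_0\cap\{\zeta\ge t\}$. For large $p$, and hence for all $p$, this gives
\begin{equation}\label{J}
\|J\|_p\le C_p\,\delta^{1/2-\alpha}.
\end{equation}

Fix $k<n$, and write $s=t_k$, $U=U_{\chi_s}$ and $\nu=\tilde N(s)-N(s)$. On $G_k$, integration by parts gives $\tilde y_s-y_s=K\nu+\rho^0+\rho^1$, where
\begin{align*}
\rho^0(u)&=K_0(u)(\tilde A-A)(s)+\int_{t_0}^s\dot K_0(s+u-r)(\tilde A-A)(r)\,dr,\\
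\rho^1(u)&=\int_{t_0}^s\dot K(s+u-r)\,dI(r)=\dot K(s+u-t_0)I_{t_0,s}-\int_{t_0}^s\ddot K(s+u-r)I_{r,s}\,dr .
\end{align*}
By \eqref{kernel},
\begin{equation}\label{rho}
|\rho^0(u)|\le C\varepsilon u^{H-1/2},\qquad|\rho^1(u)|\le C\varepsilon Ju^{\gamma-1}.
\end{equation}
Also $\nu=O(\ell^{1/2})$ on $G_k$ by Lemma \ref{two}(i). Thus Lemma \ref{taylor} applies to $y_s$ and $\tilde y_s$, with $R=O(1)$ on $G_k$. Since $\chi=1$ on $[t_0,s]$, we obtain from \eqref{M} that, on $G_k$,
\begin{equation}\label{compare}
\begin{aligned}
\tilde\Gamma_s&=\Gamma_s+O(\ell^{1/2}),\qquad\tilde Z_s=Z_s+\Gamma_s[\nu,\cdot]+O(\ell),\\
\tilde M_s&=M_s+e(s)+Z_s\nu+\tfrac12\Gamma_s[\nu,\nu]+DU(y_s)[\rho^0+\rho^1]+O(\ell^{3/2}).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 2: conditioning on the noise read by either solution.} Let $\tau$ be $\tau_k$ or $\tau_{k+1}$, and put $t=s+9\|f\|_\infty\ell/\lambda_*$. For large $n$ we have $t-s\le1$. The event $G_k$ belongs to $\F_\tau$, and on it $\tau\le\Lambda(t)$. By \eqref{trace},
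\[
\E[F|\F_\tau]=\E[M_t|\F_\tau]\qquad\text{on }G_k .
\]
Now $\Pi_s(a)$ is a linear combination of $1$ and of the martingales \eqref{poly}. Its coefficients have all moments and are measurable for $\F_{\Lambda(s)}\subseteq\F_\tau$. Optional sampling between $\tau$ and $\tau\vee\Lambda(t)$ therefore gives $\E[\Pi_s(\Lambda(t))|\F_\tau]=\Pi_s(\tau)$ on $G_k$. The same argument applies to $\tilde X$. By Lemma \ref{expansion},
\begin{equation}\label{cond}
\E[\tilde F-F|\F_\tau]=\tilde\Pi_s(\tau)-\Pi_s(\tau)+O(\ell^{3/2})\qquad\text{on }G_k .
\end{equation}

Put $\xi=B(\tau)-\tilde N(s)$, so that $B(\tau)-N(s)=\nu+\xi$. On $G_k$ we have $\tau-\tilde\Lambda(s)=O(\ell)$, and $\xi=O(\ell^{1/2})$ by Lemma \ref{two}(i). We insert \eqref{compare} in $\tilde\Pi_s(\tau)$. The terms that contain $\nu$ or $\xi$ add up to
\[
Z_s\nu+\tfrac12\Gamma_s[\nu,\nu]+Z_s\xi+\Gamma_s[\nu,\xi]+\tfrac12\Gamma_s[\xi,\xi]=Z_s(\nu+\xi)+\tfrac12\Gamma_s[\nu+\xi,\nu+\xi],
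\]
and they cancel the corresponding terms of $\Pi_s(\tau)$. Up to $O(\ell^{3/2})$, what remains in \eqref{cond} is
\begin{equation}\label{Y}
Y_k:=e(s)+DU(y_s)[\rho^0+\rho^1]+\frac12\sum_{i=1}^m\Gamma_s^{ii}\big(\tilde\Lambda_i(s)-\Lambda_i(s)\big).
\end{equation}
This expression is the same for both choices of $\tau$. Hence the martingale $Q_k:=\E[\tilde F-F|\F_{\tau_k}]$ satisfies
\begin{equation}\label{Q}
Q_k=Y_k+O(\ell^{3/2})\quad\text{and}\quad Q_{k+1}=Y_k+O(\ell^{3/2})\qquad\text{on }G_k .
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.} On $G_0$ we have $Y_0=0$. On $G_k$ we have
\[
Q_k=Q_0+\sum_{j<k}\one_{G_j}(Q_{j+1}-Q_j).
\]
The sum is a martingale whose increments are $O(\ell^{3/2})$ by \eqref{Q}. For $p\ge2$, the inequalities of Burkholder and Doob bound its maximum in $L^p$ by $C_pn^{1/2}\ell^{3/2}$. The largest of the $n$ errors in \eqref{Q} has norm at most $C_pn^{1/p}\ell^{3/2}$. Therefore
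\begin{equation}\label{max}
\Big\|\max_{k<n}\one_{G_k}|Y_k|\Big\|_p\le C_p\,\varepsilon\sqrt\delta .
\end{equation}

By \eqref{L4} and \eqref{rho}, the term $DU(y_s)[\rho^0]$ and the last term of \eqref{Y} are together at most $C\sqrt{\delta_0}\,\varepsilon$ on $G_k$, where $C$ does not depend on $\delta_0$. We fix $\delta_0$ so that this is at most $\varepsilon/4$. By \eqref{L1} and \eqref{rho}, $|DU(y_s)[\rho^1]|\le C\varepsilon J$. Thus
\[
|e(t_k)|\le|Y_k|+C\varepsilon J+\varepsilon/4\qquad\text{on }G_k .
\]
During one step, $e$ moves by at most $2\|f\|_\infty\ell=\varepsilon/4$. So on $G_0\setminus G_n$ there is $k<n$ such that $G_k$ holds and $|e(t_k)|\ge3\varepsilon/4$. For this $k$ we have $|Y_k|+C\varepsilon J\ge\varepsilon/2$. By \eqref{J}, \eqref{max} and Markov's inequality,
\[
P\Big(G_0\cap\Big\{\sup_{[t_0,t_0+\delta]}|e|>\varepsilon\Big\}\Big)\le C_p\,\delta^{(1/2-\alpha)p}.
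\]
The bound does not depend on $n$. Choosing $p$ with $(1/2-\alpha)p\ge2$ and letting $n\to\infty$ proves \eqref{goal}.
\end{proof}

\begin{obs}
The theorem applies to players who act on the clocks. Suppose that $H>1/4$, that $b(x,u_1,u_2)$ and $\lambda(x,u_1,u_2)$ are in $C_b^\infty$ with $\lambda_i\ge\lambda_*$, and that player $j$ uses a feedback $u_j(t)=\phi_j(t,X(t))$ with $\phi_j\in C_b^\infty$. Adding time as a coordinate of the state gives an equation of the form \eqref{X}--\eqref{clock}. Hence every such pair of strategies has exactly one outcome, and all these outcomes are functions of the same Brownian motions.
\end{obs}

\section{Rougher kernels, an example}

Let $0<H<1/4$ and $\kappa(u):=u^{H-1/2}\one_{\{u>0\}}$. Choose $\psi\in C_c^\infty(\R)$ with $|\psi|\le2$ and $\psi(x)=x$ on $[-1,1]$. Choose $\phi\in C_c^\infty((0,1/2))$ with $0\le\phi\le1$, equal to $1$ on $[1/8,3/8]$ and nonincreasing after $1/8$. For $j\ge2$ put
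\[
s_j:=2^{-j},\qquad c_j:=2^{-j^2},\qquad\phi_j(t):=\phi(t/s_j-1),
\]
and let
\[
g_1(t):=\sum_{j\ge2}c_j\phi_j(t),\qquad g_2(t):=\sum_{j\ge2}c_j\phi_j(t-s_j/2).
\]
Both functions are in $C_b^\infty(\R)$. On each interval $[s_j,s_{j-1}]$, the function $g_1$ is supported in the first half and $g_2$ in the second. Consider the system
\begin{equation}\label{example}
\begin{aligned}
X_1(t)&=\int_0^t\kappa(t-s)\,dB_1(s),& X_3(t)&=\int_0^tg_1(s)\psi(X_1(s))\psi(X_2(s))\,ds,\\
X_2(t)&=\int_0^t\kappa(t-s)\,dB_2(\Lambda_2(s)),&\qquad\Lambda_2(t)&=\int_0^t\big(1+g_2(s)\psi(X_3(s))\big)ds .
\end{aligned}
\end{equation}
With $X_4(t)=t$, this is an instance of \eqref{X}--\eqref{clock} in which $d=4$, $m=2$, $K_0$ is the identity, $\lambda_1=1$ and $7/8\le\lambda_2\le9/8$. It satisfies all hypotheses of Theorem \ref{main} except $H>1/4$.

\begin{teo}\label{counter}
For $0<H<1/4$, the system \eqref{example} has a solution on some basis, and its law is unique. It has no strong solution. Pathwise uniqueness fails, and no subsequence of the Euler approximations converges locally uniformly in probability.
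\end{teo}

\begin{proof}
By Section 2, we only have to exclude strong solutions. Suppose that $X=\Phi(B_1,B_2)$ is one. For a large integer $n$ let $\varepsilon:=c_ns_n$, and put
\[
\tilde X:=\Phi\big(B_1,\,B_2(\varepsilon+\cdot)-B_2(\varepsilon)\big),\qquad e_j:=\varepsilon+\tilde\Lambda_2(s_j)-\Lambda_2(s_j).
\]
Thus $e_j$ is the difference between the positions at which the two processes read $B_2$ at time $s_j$. The shifted pair has the same law as $(B_1,B_2)$ and converges to it as $n\to\infty$. By Lusin's theorem,
\begin{equation}\label{lusin}
e_j\longrightarrow0\quad\text{in probability as }n\to\infty,\text{ for each fixed }j .
\end{equation}
Since $|\Lambda_2(s_j)-s_j|\le2c_{j+1}s_j$, and likewise for $\tilde\Lambda_2$, we also have
\begin{equation}\label{apriori}
e_n\ge c_ns_n/2,\qquad|e_j|\le2c_js_j\quad\text{for }2\le j\le n .
\end{equation}
We show that the difference is amplified on each interval, which contradicts \eqref{lusin}.

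\medskip\noindent\emph{Step 1: conditional Gaussianity.} Fix $3\le j\le n$, and let $\bar g_j:=\int_{s_j}^{s_{j-1}}g_2\,dt\ge c_js_j/4$. Define
\[
\hat e_{j-1}:=e_j+\bar g_j\Big((\tilde X_3-X_3)(s_j)+c_j\int\phi_j(t)X_1(t)(\tilde X_2-X_2)(t)\,dt\Big).
\]
Note that $\tilde X_1=X_1$. If the first three coordinates of $X$ and $\tilde X$ stay in $[-1,1]$ up to time $s_{j-1}$, then $\hat e_{j-1}=e_{j-1}$.

On the first half of $[s_j,s_{j-1}]$ all clocks have unit speed. So $X_2$ and $\tilde X_2$ are, on that half, measurable for $\mathcal G:=\bigvee_r\mathcal B_{(s_j,r)}$. The increments of $B_1$ after $s_j$ are independent of $\mathcal G$. Conditionally on $\mathcal G$, the variable $\hat e_{j-1}$ is therefore Gaussian with standard deviation $\bar g_jc_j\|V\|$. Here the norm is that of $L^2(s_j,s_{j-1})$, and
\[
V(s):=\int\phi_j(t)\kappa(t-s)(\tilde X_2-X_2)(t)\,dt .
\]

\medskip\noindent\emph{Step 2: a lower bound for $\|V\|$.} Let $\sigma:=\Lambda_2(s_j)\vee(\varepsilon+\tilde\Lambda_2(s_j))$. Then $(s_j,\sigma)$ is a stopping point. Put $\mathcal H:=\mathcal B_{(s_j,\sigma)}$ and $e:=|e_j|$, which is $\mathcal H$-measurable. We work on $\{e>0\}$. The process $\hat B(r):=B_2(\sigma+r-s_j)-B_2(\sigma)$, $r\ge s_j$, is a Brownian motion independent of $\mathcal H$.

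While the clocks have unit speed, one of the two processes reads $d\hat B(r)$ at time $r$ and the other at time $r+e$. Up to an $\mathcal H$-measurable sign and an additive $\mathcal H$-measurable function, we thus have
\[
V(s)=\int_{s_j}^\infty\big(R(s,r)-R(s,r+e)\big)d\hat B(r),\qquad R(s,r):=\int\phi_j(t)\kappa(t-s)\kappa(t-r)\,dt .
\]
Take $9s_j/8\le s\le10s_j/8$ and $s\le r\le s+e$. Then
\[
R(s,r)=\int_0^\infty\phi_j(r+v)\,\kappa(r-s+v)\,\kappa(v)\,dv,
\]
and this integrand is nonincreasing in $r\ge s$. By \eqref{apriori}, $\phi_j=1$ on $[s,s+3e]$. Keeping only $v\le e$ and using the convexity of $\kappa$ on $(0,\infty)$, we find
\[
R(s,r)-R(s,r+e)\ge e\,\kappa(e)\big(\kappa(2e)-\kappa(3e)\big)=c\,e^{2H}.
\]
Here and below, $c>0$ depends only on $H$. The set of these $(s,r)$ has area $s_je/8$. So, conditionally on $\mathcal H$, $V$ is a Gaussian element of $L^2$ whose covariance has trace
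\[
S\ge c\,s_j\,e^{2\beta},\qquad\beta:=2H+\tfrac12<1 .
\]
Let $\mu_1,\mu_2,\dots$ be the eigenvalues of this covariance. Whatever the conditional mean of $V$, for $\eta>0$,
\begin{align*}
P\big(\|V\|^2\le\eta S\,\big|\,\mathcal H\big)&\le2\,\E\big[\exp(-\|V\|^2/(2\eta S))\,\big|\,\mathcal H\big]\\
&\le2\prod_k\Big(1+\frac{\mu_k}{\eta S}\Big)^{-1/2}\le2\sqrt\eta .
\end{align*}

\medskip\noindent\emph{Step 3: iteration.} Take $\eta=s_j^2$. A Gaussian variable with standard deviation $v>0$ lies in $[-s_jv,s_jv]$ with probability at most $s_j$. By Steps 1 and 2,
\begin{equation}\label{amplify}
P\big(|\hat e_{j-1}|<c\,c_j^2s_j^{7/2}|e_j|^\beta\big)\le3s_j .
\end{equation}
Put $L:=3/(1-\beta)$ and $r_j:=2^{-Lj^2}$. For all large $j$,
\[
c\,c_j^2s_j^{7/2}r_j^\beta=c\,2^{-(L-1)j^2-7j/2}\ge r_{j-1},
\]
and $e_n\ge r_n$ by \eqref{apriori}. Induction from $n$ down to a large fixed $J$, using \eqref{amplify} and the fact that $\tilde X$ has the law of $X$, gives
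\[
P(|e_J|<r_J)\le\sum_{j>J}3s_j+2P\Big(\max_{i\le3}\sup_{t\le s_J}|X_i(t)|>1\Big)\qquad\text{for all }n>J .
\]
As $X$ is continuous and starts at zero, the right-hand side is less than $1/2$ for large $J$. This contradicts \eqref{lusin}.
\end{proof}

\begin{obs}
The failure is not a failure of integral representation. For any solution of \eqref{X}--\eqref{clock}, $X$ is adapted to $N$ by \eqref{X} and to $W$ by \eqref{ito}. So $N$ and $W$ generate the same filtration, and $N$ has the perfect representation property discussed in \cite{DG}. In \eqref{example}, information is lost in passing from the time-changed noise $N$ to the underlying Brownian motions $B$.
\end{obs}

\section{A common time change}

The example exploits the displacement of one clock relative to another. When there is only one clock, two solutions read the noise in the same order, and uniqueness follows from a deterministic argument.

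\begin{teo}\label{oneclock}
Let Assumption \ref{H} hold with any $H\in(0,1/2)$, and suppose that $\lambda_1=\dots=\lambda_m$. For every locally $\alpha$-H\"older path $B$ with $B(0)=0$, at most one continuous function $X$ satisfies \eqref{X}--\eqref{clock}. Consequently, all conclusions of Theorem \ref{main} hold.
\end{teo}

\begin{proof}
Write $\lambda$ and $\Lambda$ for the common rate and clock. Let $X,\tilde X$ be two such functions that agree on $[0,t_0]$, where $0\le t_0\le T$. Put $\varphi:=\tilde\Lambda^{-1}\circ\Lambda$. Then $\tilde N\circ\varphi=N$ and $\varphi(t)=t$ on $[0,t_0]$. The derivative $\dot\varphi=\lambda(X)/\lambda(\tilde X\circ\varphi)$ is bounded above and away from zero. For $\delta\le1$ let
\[
\varepsilon:=\sup_{t\le t_0+\delta}|\tilde X(\varphi(t))-X(t)| .
\]
For $0\le s<t\le t_0+\delta$ we have
\[
|\dot\varphi(s)-1|\le C\varepsilon\one_{\{s>t_0\}},\qquad|\varphi(t)-\varphi(s)-(t-s)|\le C\varepsilon\min(\delta,t-s).
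\]
A change of variables in \eqref{X} and \eqref{parts} gives
\begin{align*}
\tilde X(\varphi(t))={}&x_0(\varphi(t))+K(\varphi(t))N(t)\\
&+\int_0^t\Big(K_0(\varphi(t)-\varphi(s))\,b(\tilde X(\varphi(s)))-\dot K(\varphi(t)-\varphi(s))N_{s,t}\Big)\dot\varphi(s)\,ds .
\end{align*}
The same formula, with $X$ in place of $\tilde X$ and the identity in place of $\varphi$, holds for $X(t)$. By \eqref{kernel}, the two integrands differ by at most
\[
C\varepsilon\,(t-s)^{\gamma-1}\min\big(1,\delta/(t-s)\big).
\]
The remaining terms differ by at most $C\varepsilon\delta+C\varepsilon t^\gamma\min(1,\delta/t)$. Here $C$ depends on $T$ and on the path $B$, but not on $t_0$ or $\delta$. Integrating, we obtain $\varepsilon\le C\delta^\gamma\varepsilon$. For small $\delta$ this forces $\varepsilon=0$. Then $\varphi(t)=t$ and $\tilde X=X$ on $[0,t_0+\delta]$. Starting from $t_0=0$ and repeating the argument proves uniqueness. The last assertion follows from Proposition \ref{euler}.
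\end{proof}

\end{document}
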